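# Exact asymptotic risk of maximum likelihood in fully connected deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small-noise risk of the global maximum likelihood estimator of a fully connected deep neural network when the number of weights $p$ is proportional to the sample size $n$. The network has tanh activations, any fixed depth, and widths proportional to the input dimension. Its true hidden weights are Gaussian, and every layer is learned from the data. Let $p/n\to\gamma<1$, and afterwards let the noise level $\sigma$ tend to zero. For Gaussian noise, the prediction risk is $(1+o(1))\,\sigma^2\gamma/(1-\gamma)$. No estimator has a smaller constant, and none has a finite constant when $\gamma\ge1$. For other strongly log-concave noise, the risk equals that of linear regression with $p$ Gaussian covariates. The likelihood is maximized over all norm-bounded networks in which no single unit has a non-vanishing influence on the output. We deduce the result from a general theorem on nonlinear likelihood models. Its geometric hypothesis is verified by showing that the network function determines the weights at a nearly Lipschitz rate, uniformly in the width.

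## 1. Introduction

We study maximum likelihood estimation of a nonlinear regression function in the proportional regime. We observe $n$ independent pairs with $y_i=g_{\theta^*}(x_i)+\sigma\xi_i$, where $\theta^*\in\mathbb R^p$ and the noise $\xi_i$ has density proportional to $e^{-\psi}$. The estimator is

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}M_n(\theta),\qquad M_n(\theta)=\frac1n\sum_{i=1}^n\psi\Big(\frac{y_i-g_\theta(x_i)}{\sigma}\Big).\tag{1}$$

We ask for its risk as $p/n\to\gamma$ when $g_\theta$ is a deep neural network.

For linear least squares with $\gamma<1$, the answer is $\sigma^2\gamma/(1-\gamma)$. This is the branch of the double descent curve that diverges at the interpolation threshold [15]. Exact risks are also known for convex losses [8, 9] and random features [18]. All these models are linear in their trainable parameters.

Nakada and Imaizumi [21] proposed that the same curve governs general likelihood models, deep networks included. They derived an upper bound, up to constants and a bias term, assuming that the third derivatives of the log-likelihood are negligible. They applied it to networks divided into many small parallel blocks, and observed that densely connected networks fall outside their conditions.

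Later work in which $n$ is of the order of the number of weights has taken three main routes.

- The first linearizes the network at a random initialization [1, 4, 20].
- The second treats one hidden layer with quadratic activation, where learning reduces to matrix sensing [10, 17].
- The third uses replica calculations and experiments. It gives predictions for Bayesian learning of multilayer perceptrons [3] and for double descent in wide networks [16].

To our knowledge, no published theorem gives the risk of the global optimum (1) for a fully connected deep network in this regime. The problem is nonconvex, no starting point near $\theta^*$ is available, and there are only a constant number of observations per weight.

### 1.1. Result Overview

**Theorem 1** (informal statement of Theorems 3 and 4). *Let $g_\theta$ be a fully connected tanh network of fixed depth and proportional widths. Let the inputs, the noise and the true hidden weights be Gaussian, and let $\Theta$ be the set (4). For every $\gamma<1$,*

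$$\lim_{\sigma\to0}\ \limsup_{n,p\to\infty,\ p/n\to\gamma}\ \left|\frac{\mathbb E\|g_{\hat\theta}-g_{\theta^*}\|_{L^2}^2}{\sigma^2}-\frac{\gamma}{1-\gamma}\right|=0 .$$

*No estimator has a smaller limit. If $\gamma\ge1$, no estimator has a finite limit.*

The order of the limits is essential: the noise level stays fixed while the network grows. The constant depends on the depth and the widths only through $p$. Thus the rising branch of the double descent curve, including the location of its divergence, is exact for dense deep networks. No parallel structure is needed.

### 1.2. Technical Point

The proof has a probabilistic part and a geometric part.

The probabilistic part replaces each input by a Gaussian process on $L^2$. This leaves the optimal likelihood asymptotically unchanged on every subset of the model. The method is that of Montanari and Saeed [19], applied here to a nonlinear class. After the replacement, only the shape of the set $\{g_\theta-g_{\theta^*}\}$ in $L^2$ matters. For convex sets, it is known that the tangent cone then determines the small-noise risk [22].

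The geometric part shows that this nonconvex set behaves near zero like a $p$-dimensional subspace. The main danger is that exponentially many distant networks might nearly reproduce $g_{\theta^*}$. Their combined fit to the noise could change the constant.

Fefferman [11] used the poles of tanh to prove exact identifiability. Extensions and stability results for a fixed architecture appear in [13, 23], and recovery from input derivatives is studied in [12]. We need a bound that is uniform in the width. For each true unit, we construct an input direction that moves this unit but moves no unit of smaller depth appreciably, in *any* competing network. Derivatives in these directions isolate one layer. A pole argument then matches the units of that layer, and we proceed from the output to the input.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{L^q}$ for norms with respect to the input law. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_4$ are the operator, Frobenius and entrywise $\ell^4$ norms. The entrywise product is $\odot$. Constants $c,C>0$ do not depend on the dimensions. "With high probability" (w.h.p.) and $o(1)$ refer to $n\to\infty$, with $\sigma$ and all other small parameters fixed.

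## 2. Problem Setting and Gaussian Counterpart

### 2.1. Problem Setting: Likelihood Optimization

The inputs $x_i$ are i.i.d. and independent of the noise. The function $\psi$ is even and $C^2$, with $\psi(0)=0$ and $c\le\psi''\le C$. In particular, $\sqrt\psi$ is Lipschitz. Put

$$\mathcal F=\{g_\theta-g_{\theta^*}:\theta\in\Theta\},\qquad M_n(f)=\frac1n\sum_{i=1}^n\psi\big(\xi_i-f(x_i)/\sigma\big).$$

### 2.2. Gaussian Counterpart

Let $\mathsf G_1,\dots,\mathsf G_n$ be independent centered Gaussian processes on $L^2$, with covariance $\langle f,f'\rangle_{L^2}$ and independent of the noise. Define

$$\widetilde M_n(f)=\frac1n\sum_{i=1}^n\psi\big(\xi_i-\mathsf G_i(f)/\sigma\big).$$

On a subspace of dimension $p+1$, the map $\beta\mapsto\widetilde M_n(\sigma\beta)$ is the linear regression objective

$$\Lambda_n(\beta)=\frac1n\sum_{i=1}^n\psi(\xi_i-\zeta_i^\top\beta),\qquad\zeta_i\sim N(0,I_{p+1}).$$

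Let $\gamma<1$. Donoho and Montanari [8] proved that the minimizer of $\Lambda_n$ satisfies $\|\hat\beta\|\to\tau_\gamma>0$ in probability. Here $(\tau_\gamma,b)$ solves

$$\mathbb E\,\Psi(\xi+\tau Z;b)^2=\gamma\tau^2,\qquad\mathbb E\,\partial_z\Psi(\xi+\tau Z;b)=\gamma,\tag{2}$$

where $Z\sim N(0,1)$ and $\Psi(z;b)=\partial_z\min_t\{b\psi(t)+(t-z)^2/2\}$.

Set $\lambda_n=\mathbb E\min_{\|\beta\|\le\tau_\gamma+1}\Lambda_n(\beta)$. For Gaussian noise, $\psi(t)=t^2/2$, and

$$\tau_\gamma^2=\frac{\gamma}{1-\gamma},\qquad\lambda_n\to\frac{1-\gamma}2.\tag{3}$$

## 3. Assumption and Main Result

### 3.1. Assumption

**Assumption 1** (Basic). The set $\Theta$ is compact, contains $\theta^*$, and has diameter at most $C$ in some norm $\|\cdot\|_\diamond$ on $\mathbb R^p$. The map $\theta\mapsto g_\theta(x)$ is continuous. For some $\alpha\in(0,1]$ and all $q\ge2$,
$$\|g_\theta-g_{\theta'}\|_{L^q}\le Cq^{1/\alpha}\|\theta-\theta'\|_\diamond .$$

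**Assumption 2** (Asymptotically normal outputs). For every $k$ and every bounded Lipschitz $\Phi:\mathbb R^k\to\mathbb R$,
$$\sup_{f_1,\dots,f_k\in\mathcal F}\big|\mathbb E\Phi(f_1(x),\dots,f_k(x))-\mathbb E\Phi(\mathsf G_1(f_1),\dots,\mathsf G_1(f_k))\big|\to0 .$$

**Assumption 3** (Local flatness). There is $\nu>0$ with the following property. For each $\delta>0$ there is $\rho_0(\delta)>0$ such that both conditions below hold for every fixed $\rho\le\rho_0(\delta)$ and all large $n$.

(i) There are at most $e^{\delta n}$ subspaces of $L^2$, each of dimension at most $p+1$, such that every $f\in\mathcal F$ with $\|f\|_{L^2}\le\rho$ is within $\rho^{1+\nu}$ of one of them.

(ii) There is a subspace $T$ with $(1-\delta)p\le\dim T\le p$ such that, for $u$ uniform on its unit sphere, $\operatorname{dist}(\rho u,\mathcal F)\le\rho^{1+\nu}$ w.h.p.

Assumption 3 replaces the condition on the Taylor residual in [21]. It allows strong nonlinearity in a small fraction of the directions. It also allows the Fisher information to be degenerate in a small fraction of the directions.

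### 3.2. Main Statement

**Theorem 2** (Asymptotic Risk). *Suppose Assumptions 1–3 hold and $p/n\to\gamma\in(0,1)$. For every $\epsilon>0$ there are $\epsilon',\sigma_0>0$ such that the following holds w.h.p. for each fixed $\sigma\le\sigma_0$. Every $\theta\in\Theta$ with $M_n(\theta)\le\min_\Theta M_n+\epsilon'$ satisfies*

$$\left|\frac{\|g_\theta-g_{\theta^*}\|_{L^2}}{\sigma}-\tau_\gamma\right|\le\epsilon,$$

*and $|\min_\Theta M_n-\lambda_n|\le\epsilon$. The numbers $\epsilon',\sigma_0$ depend only on $\epsilon,\gamma,\psi$ and on $C,\alpha,\nu,\rho_0(\cdot)$.*

### 3.3. Proof Outline of Theorem 2

The first step is the Gaussian replacement. It holds at every noise level.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $p=O(n)$, and $\sigma$ is fixed. For any nonempty deterministic sets $\mathcal A\subset\mathcal F$, we have $\inf_{\mathcal A}M_n-\inf_{\mathcal A}\widetilde M_n\to0$ in probability.*

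In the Gaussian problem, functions far from zero are excluded by comparing $p$ degrees of freedom with $n>p$ equations. Assumption 3(i) bounds the likelihood of the remaining functions by that of linear models, up to a union bound of small exponential cost. Assumption 3(ii) shows that the linear optimum is attained. Appendix A gives the details.

## 4. Asymptotic Risk of Fully Connected Deep Networks

### 4.1. Model

Fix a depth $L\ge1$. Let $N_0,\dots,N_L$ be widths with $N_l/N\to\alpha_l\in(0,\infty)$. With $\phi=\tanh$ and $x\sim N(0,I_{N_0})$, define

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad g_\theta=a^\top h_L .$$

The parameter is $\theta=(W_1,\dots,W_L,a)$, so $p=\sum_lN_lN_{l-1}+N_L$.

The true matrices $W_l^*$ have independent $N(0,1/N_{l-1})$ entries. Fix $K>2+\max_l\sqrt{\alpha_l/\alpha_{l-1}}$. The true readout is any deterministic vector with $K^{-1}\le\sqrt N|a_j^*|\le K$.

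Let $\chi_N$ be any sequence with $\chi_N\to0$ and $N\chi_N\to\infty$. We maximize the likelihood over

$$\Theta=\{\theta\in\Theta_0:\mathcal S(\theta)\le\chi_N\},\tag{4}$$

where

$$\Theta_0=\Big\{\max_l\|W_l\|_{op}\le K,\ \|a\|_\infty\le\frac K{\sqrt N}\Big\},\qquad\mathcal S(\theta)=\sum_{l=1}^L\sum_k\mathbb E_x\Big(\frac{\partial g_\theta}{\partial h_{l,k}}\Big)^4 .$$

On $\Theta_0$ the squared sensitivities $(\partial g_\theta/\partial h_{l,k})^2$ have a bounded sum. The constraint on $\mathcal S$ says that no single unit carries a fixed part of that sum. The true network has $\mathcal S(\theta^*)=O_{\mathbb P}(1/N)$. The set $\Theta$ does not depend on $\theta^*$.

The function $g_\theta$ is invariant under signed permutations $\pi$ of the units within each hidden layer. We measure parameter error by

$$d(\theta,\theta')^2=\frac1N\sum_l\|W_l-W_l'\|_F^2+\|a-a'\|^2 .$$

### 4.2. Risk and Efficiency

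Probabilities and expectations in this section include the draw of $\theta^*$.

**Theorem 3** (Risk of Deep Networks). *Let $p/n\to\gamma\in(0,1)$. The conclusion of Theorem 2 holds for the model of Section 4.1. In particular,*

$$\lim_{\sigma\to0}\limsup_{N\to\infty}\Big|\sigma^{-2}\,\mathbb E\|g_{\hat\theta}-g_{\theta^*}\|_{L^2}^2-\tau_\gamma^2\Big|=0 .$$

*Moreover, for every $\kappa<1$ and every sufficiently small fixed $\sigma$, we have $\min_\pi d(\pi\hat\theta,\theta^*)\le\sigma^\kappa$ w.h.p.*

**Theorem 4** (Efficiency and Threshold). *Let the noise be standard Gaussian and $p/n\to\gamma\in(0,\infty)$. For any estimators $\hat g$, which may depend on $N$ and $\sigma$,*

$$\limsup_{\sigma\to0}\limsup_{N\to\infty}\sigma^{-2}\,\mathbb E\|\hat g-g_{\theta^*}\|_{L^2}^2\ \ge\ \begin{cases}\gamma/(1-\gamma),&\gamma<1,\\ \infty,&\gamma\ge1.\end{cases}$$

### 4.3. Stable Identification of the Weights

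Both theorems rest on the following estimate. It does not use the constraint on $\mathcal S$. We put $\|\theta\|_\diamond=\max(\max_l\|W_l\|_{op},\|a\|)$.

**Proposition 2.** *For each $\kappa\in(0,1)$ there are $C_\kappa,c_\kappa>0$ such that, uniformly over $\theta\in\Theta_0$,*

$$\min_\pi d(\pi\theta,\theta^*)\le C_\kappa\|g_\theta-g_{\theta^*}\|_{L^2}^{\kappa}+o_{\mathbb P}(1).$$

*If $\|\theta-\theta^*\|_\diamond\le c_\kappa$, the bound holds with $\pi$ equal to the identity.*

Suppose that $g_\theta$ is within $\rho$ of $g_{\theta^*}$. After relabeling, the proposition splits each $W_l-W_l^*$ into a part of operator norm at most $\rho^{0.8}$ and a part of rank at most $\rho^{0.2}N$. The first part can be linearized. The second cannot, but it has negligible entropy. This is the source of Assumption 3(i).

## 5. Discussion

### 5.1. Interpretation of Results

Consider Gaussian noise. By (3), the mean squared training residual is $\sigma^2(1-\gamma)$ to leading order. The mean squared error on a new response is $\sigma^2/(1-\gamma)$. Their ratio is the generalized cross-validation factor $(1-p/n)^2$, with the raw number of weights as the degrees of freedom.

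For non-Gaussian noise, the risk is given by (2). It depends on the noise density beyond its Fisher information. The additional Gaussian noise found in linear M-estimation [8, 9] therefore appears unchanged in deep networks.

### 5.2. Scope of the Results

The formula is exact to leading order in $\sigma$. We do not compute the risk at a general noise level. The networks have no biases, and the fitted architecture is the true one.

The constraint on $\mathcal S$ is used only for Assumption 2. It holds automatically for $L=1$ and large $N$, and we have not removed it for $L\ge2$.

The results concern global and near-global optima. They do not show that an efficient algorithm finds one. For $\gamma>1$ we prove only the lower bound of Theorem 4, and we make no claim about a second descent.

## 6. Conclusion and Future Research

At small noise, maximum likelihood in a dense deep tanh network has the same risk as a linear model with equally many parameters. With Gaussian noise it is efficient for every $p/n\to\gamma<1$.

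A natural next problem is a fitted network wider than the true one. Its surplus units should produce a nonconvex tangent cone, so Assumption 3 would have to be replaced. Proposition 1 would still apply.

## Appendix A. Proof of Main Results

### A.1. Concentration

**Lemma 1.** *Let $\psi_i(\cdot)\ge0$, $i\le n$, be i.i.d. random functions on a set $\mathcal A$, with $\sup_f\mathbb E\psi_i(f)^2\le B^2$. For $I\subset[n]$ put $S_I(\mathcal A)=\inf_{f\in\mathcal A}\sum_{i\in I}\psi_i(f)$. Then*
$$\operatorname{Var}S_I\le nB^2,\qquad\mathbb P(S_I\le\mathbb ES_I-t)\le e^{-t^2/(4nB^2)} .$$

*Proof.* Let $S_I^{(i)}$ be the value after $\psi_i$ is replaced by an independent copy $\psi_i'$. Inserting a near-minimizer of the original sum gives $\sum_i\mathbb E'(S_I^{(i)}-S_I)_+^2\le nB^2$. The Efron–Stein inequality gives the variance bound. Its exponential form [6] states that $\sum_i\mathbb E'(Y-Y^{(i)})_+^2\le v$ implies $\mathbb P(Y>\mathbb EY+t)\le e^{-t^2/(4v)}$. Apply this to $Y=-S_I$. ∎

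### A.2. Proof of Proposition 1

Put $\psi_i(f)=\psi(\xi_i-f(x_i)/\sigma)$. Assumption 1 provides a constant $B=B(\sigma)$ for Lemma 1. It therefore suffices to compare expectations.

**Step (i). Reduction to a finite class.** Cover the parameters of $\mathcal A$ by internal $2^{-k}$-nets in $\|\cdot\|_\diamond$, of size at most $e^{Ckn}$.

If $\|\theta-\theta'\|_\diamond\le t$, Assumption 1 gives $\mathbb E\exp(|g_\theta-g_{\theta'}|^\alpha/(Ct^\alpha))\le2$. Hence the empirical mean of $|g_\theta-g_{\theta'}|^\alpha$ exceeds $Ct^\alpha u$ with probability at most $2^ne^{-nu}$.

Take $u=C'k$ and a union bound over links between consecutive nets. Since $|\cdot|^\alpha$ is subadditive, w.h.p. every $f\in\mathcal A$ has a point $f'$ of the $k$-th net with
$$\frac1n\sum_i|f(x_i)-f'(x_i)|^\alpha\le C\sum_{j\ge k}j2^{-\alpha j}.$$

Fix a small $\delta>0$, and let $\mathcal A'$ be the $k$-th net for a large fixed $k$. Then $|f(x_i)-f'(x_i)|\le\delta\sigma$ outside at most $\delta n$ indices. Since $\sqrt\psi$ is Lipschitz,
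$$\min_{|I|\ge(1-\delta)n}\sqrt{S_I(\mathcal A')}-C\delta\sqrt n\ \le\ \sqrt{S_{[n]}(\mathcal A)}\ \le\ \sqrt{S_{[n]}(\mathcal A')} .$$

The minimizer for $I$ is independent of the other samples. Therefore $\mathbb ES_I(\mathcal A')\ge\mathbb ES_{[n]}(\mathcal A')-B\delta n$. There are at most $(e/\delta)^{\delta n}$ sets $I$, so Lemma 1 gives w.h.p.
$$\min_IS_I(\mathcal A')\ge\mathbb ES_{[n]}(\mathcal A')-CBn\sqrt{\delta\log(e/\delta)} .$$

Thus $\mathbb E\inf_{\mathcal A}M_n$ and $\mathbb E\min_{\mathcal A'}M_n$ differ asymptotically by an amount that vanishes with $\delta$. The same argument applies to $\widetilde M_n$, using continuous versions of the Gaussian processes.

**Step (ii). Exchange of the samples.** Replace the minimum over $\mathcal A'$ by
$$-\frac1{\beta n}\log\sum_{f\in\mathcal A'}e^{-\beta\sum_i\psi_i(f)} .$$
The error is at most $Ck/\beta$.

Exchange the samples for their Gaussian counterparts one at a time. Let $\langle\cdot\rangle$ be the Gibbs average defined by all samples except the $i$-th, and condition on those samples. The exchange alters the expectation by $(\beta n)^{-1}$ times the change in $\mathbb E\log Y$, where $Y=\langle e^{-\beta\psi_i(f)}\rangle\in(0,1]$.

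Each moment $\mathbb EY^j$ involves only $j$ functions at a time. By Assumption 2 it changes by $o(1)$, uniformly in the Gibbs measure. By polynomial approximation, the same holds for $\mathbb E\log(Y\vee t)$ with $t>0$ fixed.

Jensen's inequality gives $\mathbb E\log^2Y\le\beta^2B^2$. Hence $\mathbb E|\log Y-\log(Y\vee t)|\le\beta^2B^2/\log(1/t)$ in both models. It follows that $\mathbb E\log Y$ changes by $o(1)$ uniformly. Sum over $i$, let $\beta\to\infty$, and then let $\delta\to0$. ∎

### A.3. Proof of Theorem 2

Write $\|\mathsf Gf\|_n^2=n^{-1}\sum_i\mathsf G_i(f)^2$. Suppose a subset of $L^2$ lies in the ball of radius $\eta\le1/2$, and has $t$-covering numbers at most $(C/t)^{Cn}$ for $t\le1$. Apply Dudley's bound and Gaussian concentration to $\sum_iw_i\mathsf G_i(f)$, $\|w\|=1$. This shows that w.h.p., uniformly on the subset,
$$\|\mathsf Gf\|_n\le\omega(\eta):=C\eta\sqrt{\log(1/\eta)} .\tag{5}$$
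The bound applies to differences of elements of $\mathcal F$. It also applies to the approximation errors in Assumption 3.

**Step (i). Localization.** On a fixed subspace of dimension at most $p+1$, we have $\|\mathsf Gf\|_n\ge c_0\|f\|_{L^2}$ with probability at least $1-e^{-c_1n}$. Here $c_0=(1-\sqrt\gamma)/2$.

Use Assumption 3(i) with $\delta<c_1$, together with (5). There is $\rho_1>0$ such that, for each fixed $\rho\le\rho_1$, w.h.p. every $f\in\mathcal F$ with $\rho/2\le\|f\|_{L^2}\le\rho$ satisfies $\|\mathsf Gf\|_n\ge c_0\rho/4$. Finitely many such shells cover $[\sigma,\rho_1]$.

The remaining set $\{f\in\mathcal F:\|f\|_{L^2}\ge\rho_1\}$ has an internal $\eta$-net of size at most $(C/\eta)^p$. Each net point satisfies
$$\mathbb P\big(\|\mathsf Gf\|_n\le2\omega(\eta)\big)\le(C\omega(\eta)/\rho_1)^n .$$
Since $\gamma<1$, the union bound tends to zero for a small fixed $\eta$. By (5), $\|\mathsf Gf\|_n\ge\omega(\eta)$ on the whole set w.h.p.

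Hence w.h.p. $\|\mathsf Gf\|_n\ge c\|f\|_{L^2}$ for all $f\in\mathcal F$ with $\|f\|_{L^2}\ge\sigma$, where $c$ does not depend on $\sigma$. Since $\psi$ grows quadratically, there is $R>\tau_\gamma$, independent of $\sigma$, such that w.h.p.
$$\widetilde M_n(f)\ge\lambda_n+1\qquad\text{for all }f\in\mathcal F\text{ with }\|f\|_{L^2}\ge R\sigma .$$

**Step (ii). Lower bounds.** W.h.p. the Hessian of $\Lambda_n$ lies between $cI$ and $CI$ everywhere. By Lemma 1 and $\|\hat\beta\|\to\tau_\gamma$, we have $\min\Lambda_n-\lambda_n\to0$ in probability. Let
$$\mathcal B=\{\beta:\|\beta\|\le R+1,\ |\|\beta\|-\tau_\gamma|\ge\epsilon/2\}.$$
We may assume that $\epsilon$ is small. Strong convexity gives $\mathbb E\inf_{\mathcal B}\Lambda_n\ge\lambda_n+8\epsilon'$ for large $n$, where $\epsilon'=c\epsilon^2$. By Lemma 1 there is $\delta=\delta(\epsilon)>0$ with
$$\mathbb P\big(\inf\nolimits_{\mathcal B}\Lambda_n\le\lambda_n+7\epsilon'\big)\le e^{-2\delta n}.$$

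Apply Assumption 3(i) with this $\delta$ and $\rho=R\sigma$, and take a union bound over the subspaces. Projecting $f$ onto its subspace changes $\sqrt{\widetilde M_n(f)}$ and $\|f\|_{L^2}/\sigma$ by at most $C\omega(\rho^{1+\nu})/\sigma$. This tends to zero with $\sigma$.

Put $\mathcal F_\epsilon=\{f\in\mathcal F:|\|f\|_{L^2}/\sigma-\tau_\gamma|>\epsilon\}$. Together with Step (i), we obtain for small $\sigma$, w.h.p.,
$$\inf_{\mathcal F_\epsilon}\widetilde M_n\ge\lambda_n+6\epsilon'.$$
The same argument with the whole ball in place of $\mathcal B$ gives $\inf_{\mathcal F}\widetilde M_n\ge\lambda_n-2\epsilon'$.

**Step (iii). Upper bound.** Take $T$ from Assumption 3(ii), with $\rho=\tau_\gamma\sigma$. Add independent Gaussian coordinates, so that $T\subset\mathbb R^{p+1}$ and $\widetilde M_n(\sigma\beta)=\Lambda_n(\beta)$ on $T$.

The law of $\hat\beta$ is rotation invariant. Hence the direction $u$ of its projection onto $T$ is uniform, and $\|\tau_\gamma u-\hat\beta\|^2\le C\delta$ w.h.p. For small $\delta$, this gives $\widetilde M_n(\rho u)\le\lambda_n+\epsilon'$. Assumption 3(ii) and (5) then give $\inf_{\mathcal F}\widetilde M_n\le\lambda_n+2\epsilon'$ w.h.p. for small $\sigma$.

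Apply Proposition 1 to $\mathcal F$ and $\mathcal F_\epsilon$. This proves both claims. ∎

## Appendix B. Calculus for Deep Networks

Here the parameters range over a fixed bounded set in $\|\cdot\|_\diamond$. Expectations are over $x$ unless stated otherwise. Put $W_{L+1}=a^\top$, $z_{L+1}=g_\theta$, and
$$D_l=\operatorname{diag}\phi'(z_l),\qquad J_l=\nabla z_l=W_lD_{l-1}\cdots D_1W_1,$$
$$b_l=\frac{\partial g_\theta}{\partial h_l}=W_{l+1}^\top D_{l+1}\cdots D_La,\qquad v_l=D_lb_l .$$
Thus $b_L=a$. Each $z_l$ and $h_l$ is odd and $C$-Lipschitz in $x$. We use the Gaussian inequality $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\|\nabla f\|_{L^q}$, and $\|A\odot B\|_{op}\le\|A\|_{op}\|B\|_{op}$.

### B.1. Products of Matrices

A *word* is a product $M=A_0E_1A_1\cdots E_sA_s$ of a bounded number of matrices of size $O(N)$, of the following kinds.

- Each $A_i$ is deterministic and has bounded operator norm.
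- Each $E_i=\operatorname{diag}e_i(x)$ is smooth and has bounded entries, and $\|\nabla e_i\|_{op}$ is bounded.

Write $M=P_iE_iQ_i$, and call the $P_i$ the *prefixes* of $M$. A random matrix is *diffuse* if $\mathbb E\|M\|_4^4=o(N)$.

**Lemma 2.** *Let $M$ be a word.*

(a) *For deterministic $w$ with $\|w\|\le1$ and $q\ge2$, we have $\sum_k\|(Mw)_k\|_{L^q}^2\le Cq^C$.*

(b) $\mathbb E\|M-\mathbb EM\|_4^4\le C\sum_i\min(\mathbb E\|P_i\|_4^4,\mathbb E\|Q_i\|_4^4)$.

(c) *Suppose all prefixes are diffuse, and $E_0$ is a further diagonal factor with mean zero. Then $\|\mathbb E[E_0M]\|_F^2=o(N)$.*

*Proof.* We have $\nabla M_{jk}=\sum_{i,h}(P_i)_{jh}(Q_i)_{hk}\nabla e_{i,h}$. Hence
$$\|\nabla M_{jk}\|^2\le C\sum_{i,h}(P_i)_{jh}^2(Q_i)_{hk}^2 .\tag{6}$$

(a) Apply (6) to $Mw$. The Gaussian inequality and Hölder's inequality bound the sum by
$$C+Cq\sum_{i,h}\|(Q_iw)_h\|_{L^{2q}}^2\sum_k\|(P_i)_{kh}\|_{L^{2q}}^2 .$$
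Both $P_i$ and $Q_i$ are shorter words, so the claim follows by induction on $s$.

(b) By (6), the left side is at most $C\sum_i\mathbb E\|P_i^{\odot2}Q_i^{\odot2}\|_F^2$. Both factors have bounded operator norm, and $\|P^{\odot2}\|_F^2=\|P\|_4^4$.

(c) Use the identity $\operatorname{Cov}(f,f')=\int_0^1\mathbb E\langle\nabla f(x_t),\nabla f'(x)\rangle\,dt$, where $x_t$ is a $t$-correlated copy of $x$. It gives
$$\mathbb E[E_0M]=\sum_i\int_0^1\mathbb E[(P_i\odot H_{i,t})Q_i]\,dt,\qquad H_{i,t}=\nabla e_0(x_t)\nabla e_i(x)^\top .$$
Finally, $\|P_i\odot H_{i,t}\|_F\le\|P_i\|_4\|H_{i,t}\|_4\le CN^{1/4}\|P_i\|_4$. ∎

### B.2. Smoothness in the Parameter

**Lemma 3.** *Let $F_\theta$ be $b_l$, $v_l$, or $w^\top z_l$ with $\|w\|\le1$. The last case includes $g_\theta$. If $\|\Delta\|_\diamond=s\le C$, then*
$$\|F_{\theta+\Delta}-F_\theta\|_{L^q}\le Cq^Cs,\qquad\|F_{\theta+\Delta}-F_\theta-\partial_\theta F_\theta[\Delta]\|_{L^2}\le Cs^{3/2}.$$

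*Proof.* We show that, in $L^q$, first differences with step $\Delta$ are at most $Cq^Cs$, and second differences are at most $C_qs^{3/2}$.

Consider $w^\top z_l$, and argue by induction on $l$. By oddness, it suffices to prove the bounds for its gradient $J_l^\top w$. By Lemma 2(a), if $y$ is a word applied to $w$ and $\Lambda$ is any random diagonal matrix, then
$$\|\Lambda y\|_{L^q}\le Cq^C\max_k\|\Lambda_{kk}\|_{L^{2q}} .\tag{7}$$

The first difference of $J_l^\top w$ is a sum of products with one differenced factor. That factor is a weight matrix or some $D_i$ with $i<l$. Each product is $O(q^Cs)$, by (7) and the induction hypothesis.

The second difference is a sum of products of two types. The first type contains a second difference of some $D_i$. Its entries are bounded by a constant times the second difference of $z_{i,k}$ plus squares of first differences. Hence (7) gives $O(s^{3/2})$.

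The second type contains two first differences. Let $\Lambda$ be the left one, and let $y$ be the vector to its right. Then $y$ is a word applied to $w$, and $\|y\|_{L^q}=O(s)$. If $\Lambda$ is a weight difference, the product is $O(s^2)$. Otherwise, split the entries of $\Lambda$ at the level $s^{1/2}$. The smaller entries contribute $O(s^{3/2})$. The larger ones are bounded by $\Lambda_{kk}^2/s^{1/2}$, so they also contribute $O(s^{3/2})$, by (7).

This completes the induction. The same expansion applies to $b_l$ and $v_l$.

For the Taylor bound, put $G_j=2^j(F_{\theta+2^{-j}\Delta}-F_\theta)$. The bound on second differences gives $\|G_j-G_{j+1}\|_{L^2}\le C2^j(2^{-j}s)^{3/2}$. Sum over $j\ge0$. ∎

### B.3. Smoothness in the Input

For $r\ge1$, we have the pointwise bound
$$\|\nabla^r(w^\top z_l)\|\le C_r\|w\| .\tag{8}$$
It says that the Gram matrix of $(\nabla^rz_{l,k})_k$ has bounded operator norm. By the chain rule, $\nabla^r\phi(z_{l,k})$ is a sum of bounded multiples of tensor products of derivatives of $z_{l,k}$. The Gram matrix of such products is an entrywise product of Gram matrices. So (8) follows by induction on $l$.

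Suppose a vector-valued $f$ satisfies $\|\nabla^rf\|_{L^2}\le C_r$ for all $r\ge0$. Hölder's inequality in its Hermite expansion gives
$$\|\nabla^rf\|_{L^2}\le C_{r,\kappa}\|f\|_{L^2}^\kappa\qquad(0<\kappa<1).\tag{9}$$

**Lemma 4.** *For any $\pi_0,\eta>0$ there is $\eta'>0$, independent of $N$, with the following property. Let $f$ be the sum or difference of two scalar pre-activations, possibly from different networks. If $\mathbb P(|f|\le\eta')\ge\pi_0$, then $\|f\|_{L^2}\le\eta$.*

*Proof.* Let $T=\nabla^rf$, and let $\mathcal L$ be the Ornstein–Uhlenbeck generator. The map $\Phi(T)=T/\sqrt{t^2+\|T\|^2}$ has norm at most one. Its derivative is at least $t^2(t^2+\|T\|^2)^{-3/2}I$. Integrating $\mathbb E\langle\nabla\Phi(T),\nabla T\rangle$ by parts and using (8), we get
$$\mathbb E\big[\|\nabla T\|^2;\ \|T\|\le t\big]\le Ct\,\mathbb E\|\mathcal LT\|\le C_rt .$$
Therefore $\mathbb P(\|T\|\le t,\ \|\nabla T\|>t^{1/4})\le C_rt^{1/2}$.

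Now suppose $\mathbb P(|f_i|\le\eta_i')\ge\pi_0$ with $\eta'_i\to0$. Iterating the last bound and diagonalizing gives sets $A_i$ of probability at least $\pi_0/2$. On these sets, $f_i$ and each of its derivatives tend to zero uniformly.

For real $x$ and a unit vector $u$, the function $t\mapsto f_i(x+tu)$ extends holomorphically to a fixed strip $|\operatorname{Im}t|<c$, with bounded derivative. Indeed, induction on $l$ gives $\|\operatorname{Im}z_l\|\le C|\operatorname{Im}t|\le1$.

By Montel's theorem and the identity theorem, $f_i\to0$ uniformly within any fixed distance of $A_i$. Gaussian concentration then gives $f_i\to0$ in probability. Since $\|f_i\|_{L^4}\le C$, we also have $f_i\to0$ in $L^2$. ∎

### B.4. The True Network

A star marks quantities of the true network. Define
$$\mathring D_m=D_m^*-\mathbb ED_m^*,\qquad U_1=W_1^*,\qquad U_{m+1}=W_{m+1}^*\mathring D_mU_m .$$
The rows of $U_m$ are the directions described in Section 1.2.

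Let $Z_1\sim N(0,1)$ and $Z_{l+1}\sim N(0,\mathbb E\phi(Z_l)^2)$. Put $\mu_m=\prod_{l<m}\operatorname{Var}\phi'(Z_l)>0$. We call a sequence of true networks *regular* if the following hold for a fixed small $c>0$.

- **(R1)** $\|W_l^*\|_{op}\le K-1$, every column of $W_l^*$ has norm at least $c$, and $W_l^*$ is diffuse.
- **(R2)** $U_mJ_m^{*\top}-\mu_mI$ is diffuse for each $m\le L$.
- **(R3)** $\mathcal S(\theta^*)=o(\chi_N)$, and $\|\mathbb Ev_l^*\|\ge c$ for each $l$.

**Lemma 5.** *Conditions (R1)–(R3) hold in probability over $\theta^*$.*

*Proof.* We drop the stars. Condition (R1) is standard.

Let $x,x'$ be independent inputs. Given the earlier layers, the pairs $(z_{l,k}(x),z_{l,k}(x'))$ are i.i.d. Gaussian. Since $\phi$ is odd, induction shows that their empirical law tends to that of two independent copies of $Z_l$. By Chebyshev's inequality, the Gram matrix of $h_l(x),h_l(x')$ is at least $cNI$, except with probability $O(1/N)$.

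For (R2), write
$$U_{m+1}J_{m+1}^\top=W_{m+1}AW_{m+1}^\top,\qquad A=\mathring D_mU_mJ_m^\top D_m ,$$
with $A=I$ when $m=0$. The matrix $A$ is independent of $W_{m+1}$. Hence each entry of $W_{m+1}AW_{m+1}^\top-(\operatorname{tr}A/N_m)I$ has fourth moment $O(N^{-2})$. For $m\ge1$, the induction hypothesis gives
$$\frac{\operatorname{tr}A}{N_m}=\frac{\mu_m}{N_m}\sum_k\phi'(z_{m,k}(x))\big(\phi'(z_{m,k}(x))-\mathbb E_{x'}\phi'(z_{m,k}(x'))\big)+o_{\mathbb P}(1)\to\mu_{m+1}.$$
All operator norms have bounded moments, so (R2) follows.

For (R3), we use the standard Gaussian conditioning technique. Let $\Pi_l$ be the projection onto the span of $h_l(x),h_l(x')$. Given all pre-activations at $x$ and $x'$, we may write $W_{l+1}(I-\Pi_l)=\widetilde W_{l+1}(I-\Pi_l)$ with independent copies $\widetilde W_{l+1}$. At either input,
$$b_l=\widetilde W_{l+1}^\top v_{l+1}+\Pi_l\big(b_l-\widetilde W_{l+1}^\top v_{l+1}\big).\tag{10}$$
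The matrix $\widetilde W_{l+1}$ is independent of $v_{l+1}(x)$, $v_{l+1}(x')$ and the pre-activations.

The first term in (10) has conditionally Gaussian entries of variance $O(1/N)$. The second is a bounded vector in the range of $\Pi_l$. Its entries are $O(N^{-1/2})$, because $|h_{l,k}|\le1$ and the Gram matrix is at least $cNI$. Thus $\mathcal S(\theta^*)=O_{\mathbb P}(1/N)$.

The second term in (10) also has norm $o_{\mathbb P}(1)$. To see this, note three facts.

- $\langle h_l(x),b_l(x)\rangle$ is the derivative of $g_\theta$ in the direction $W_{l+1}$, so it is $O_{\mathbb P}(1)$ by Lemma 3.
- $\langle h_l(x'),b_l(x)\rangle$ is odd and Lipschitz in $x'$, so it is $O_{\mathbb P}(1)$.
- $\|\Pi_l\widetilde W_{l+1}^\top v_{l+1}\|=O_{\mathbb P}(N^{-1/2})$.

The law of large numbers therefore gives
$$\langle v_l(x),v_l(x')\rangle=(\mathbb E\phi'(Z_l))^2\langle v_{l+1}(x),v_{l+1}(x')\rangle+o_{\mathbb P}(1).$$
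The recursion starts from the value $(\mathbb E\phi'(Z_L))^2\|a\|^2+o_{\mathbb P}(1)$ at $l=L$. Averaging over $x,x'$ shows that $\|\mathbb Ev_l\|^2$ is bounded below w.h.p. ∎

Every subsequence thus has a further subsequence that is almost surely regular. From now on we fix a regular sequence. The constants below do not depend on which one is fixed.

## Appendix C. Proof of Proposition 2

### C.1. Two Lemmas on the Activation

**Lemma 6.** *For any $C_0,\eta'>0$ there are $R$ and $\epsilon>0$ with the following property. Suppose $|\beta_k|\le C_0$, $\sum_kc_k^2\le C_0$, $|z^*|\le C_0$, and*
$$\Big|\sum_k\beta_kc_k^r\phi^{(r)}(z_k)-\phi^{(r)}(z^*)\Big|\le\epsilon\qquad(3\le r\le R).$$
*Then some $k$ has $|c_k|\ge1/2$ and $\min_\pm|z_k\pm z^*|\le\eta'$.*

*Proof.* Take counterexamples with $R\to\infty$ and $\epsilon\to0$. Order the terms so that $|c_k|\le\sqrt{C_0/k}$. Pass to coordinatewise limits, allowing $z_k=\pm\infty$. Discard the terms with $z_k$ infinite or $c_k=0$, since they vanish.

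By dominated convergence, the limiting equations hold exactly for all $r\ge3$. Hence
$$\sum_k\beta_kc_k^3\phi'''(z_k+c_kt)-\phi'''(z^*+t)=0 .$$
The series is meromorphic on $\mathbb C$, because $c_k\to0$ and $\sum_k|c_k|^3<\infty$.

Change signs so that all $c_k>0$. Merge the terms with equal $(z,c)$, including the last term. If some merged coefficient is nonzero, choose one with the largest $c$. Its pole at $t=(-z+i\pi/2)/c$ belongs to no other remaining term, which is impossible. Hence the last term cancels, and $(z^*,1)$ is among the $\pm(z_k,c_k)$. This contradicts the choice of the counterexamples. ∎

**Lemma 7.** *For any $C_0\ge1$ there are $R_0$ and $C$ such that, whenever $|\beta|\le C_0$, $1/2\le c\le C_0$ and $z,z^*\in\mathbb R$,*
$$|\beta-1|+\min(1,|z-z^*|)\le Ce^{C|z^*|}\sum_{r=3}^{R_0}\big|\beta c^r\phi^{(r)}(z)-\phi^{(r)}(z^*)\big| .$$

*Proof.* Write $\phi^{(r)}(z)=P_r(T)$, where $T=\tanh z$ and $P_r$ is a polynomial vanishing at $\pm1$. Consider the map $(\beta,c,T)\mapsto(\beta c^rP_r(T))_{r\ge3}$, with $T\in[-1,1]$.

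Let $|T^*|<1$. By the pole argument of Lemma 6, no other point has the same image as $(1,1,T^*)$. The derivative at this point is also injective. Indeed, a kernel vector satisfies
$$(\dot\beta+3\dot c)\,\phi'''(z^*+t)+(\dot z+\dot ct)\,\phi^{(4)}(z^*+t)\equiv0 .$$
The poles of highest order force $\dot z=\dot c=0$, and then $\dot\beta=0$.

Both properties concern the solutions of polynomial equations. By Hilbert's basis theorem, they hold with $3\le r\le R_0$ for a single finite $R_0$.

Let $H(u)$ be the best constant in
$$|\beta-1|+|c-1|+|T-T^*|\le H(u)\sum_{r=3}^{R_0}|\beta c^rP_r(T)-P_r(T^*)|$$
over $|T^*|\le1-u$. By compactness it is finite for each $u>0$. It is a monotone semialgebraic function of $u$, so $H(u)\le Cu^{-C}$ [5, §2.6].

To finish, use $1-|T^*|\ge e^{-2|z^*|}$ and $|T-T^*|\ge C^{-1}e^{-2|z^*|}\min(1,|z-z^*|)$. ∎

### C.2. Separation of Depths

Fix an arbitrary sequence $\theta\in\Theta_0$. Since the sequence is arbitrary, all $o(\cdot)$ terms below are uniform over $\Theta_0$.

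**Lemma 8.** *For $l<m$, the matrix $U_mJ_l^\top$ is diffuse. The matrix $U_mJ_m^\top-\mathbb E[U_mJ_m^\top]$ is also diffuse.*

*Proof.* Consider the family of words
$$W_m^*\mathring D_{m-1}\cdots\mathring D_iW_i^*\quad(2\le i\le m),\qquad U_mJ_l^\top\quad(l<m).$$
Every prefix of a member is a shorter member. Every prefix of $U_mJ_m^\top$ is also a member.

We show by induction on length that all members are diffuse. A single $W_m^*$ is diffuse by (R1). Any other member has the form $M=W_m^*\mathring D_{m-1}Y$, where $Y$ is a member or equals $U_{m-1}J_{m-1}^\top$. In both cases the prefixes of $Y$ are diffuse.

Lemma 2(c) then gives $\|\mathbb EM\|_4^4\le C\|\mathbb EM\|_F^2=o(N)$. Lemma 2(b) shows that $M-\mathbb EM$ is diffuse. This completes the induction. The last claim follows from Lemma 2(b). ∎

### C.3. Identification of One Layer

Fix $m\le L$, and abbreviate $z_k=z_{m,k}$. Set $B=W_{m+1}$ if $m<L$, and $B=\sqrt Na^\top$ if $m=L$. The columns satisfy $\|B_k\|\le K$ and $\|B_k^*\|\ge c$. Put
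$$F=B\phi(z_m),\qquad e=N^{-1/2}\|F-F^*\|_{L^2}.$$
Let $\kappa\in(2/3,1)$. We claim that, after a signed permutation of layer $m$,
$$\frac1N\sum_j\big(\|z_j-z_j^*\|_{L^2}^2+\|B_j-B_j^*\|^2\big)\le Ce^{2\kappa^2}+o(1).\tag{11}$$

**Step (i). Directional derivatives.** Let $u_j$ be the rows of $U=U_m/\mu_m$. They are held fixed at the point $x$ when we differentiate. Put $\Gamma=UJ_m^\top$ and $c_{jk}=\mathbb E\Gamma_{jk}$. Define
$$\mathcal E_j^R(x)=\sum_{r=3}^R\Big\|\sum_kB_kc_{jk}^r\phi^{(r)}(z_k)-B_j^*\phi^{(r)}(z_j^*)\Big\| .$$
This is bounded, since $\sum_kc_{jk}^2\le C$. We first prove that
$$\frac1N\sum_j\mathbb E(\mathcal E_j^R)^2\le C_{R,\kappa}e^{2\kappa}+o(1).\tag{12}$$

Let $X_l^{(r)}$ be the matrix with entries $\nabla^rz_{l,k}[u_j^{\otimes r}]$. Then $X_l^{(1)}=UJ_l^\top$. For $r\ge2$, the chain rule gives
$$X_1^{(r)}=0,\qquad X_{l+1}^{(r)}=\big(X_l^{(r)}D_l+Y_l^{(r)}\big)W_{l+1}^\top .\tag{13}$$
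Here $Y_l^{(r)}$ is a finite sum of terms $(X_l^{(r_1)}\odot\dots\odot X_l^{(r_s)})\operatorname{diag}\phi^{(s)}(z_l)$, with $s\ge2$ and $r_1+\dots+r_s=r$. All these matrices have bounded operator norm.

For $l<m$, each such term contains either a factor of order at least two, or the entrywise square of the diffuse matrix $X_l^{(1)}$. By induction on $l$,
$$\mathbb E\|X_l^{(r)}\|_F^2=o(N)\qquad(r\ge2,\ l\le m).$$

Now let $r\ge3$. Call $\Gamma^{\odot r}\operatorname{diag}\phi^{(r)}(z_m)$ the main term of $Y_m^{(r)}$. We claim that
$$\frac1N\sum_j\mathbb E\Big\|\nabla^rF[u_j^{\otimes r}]-\sum_kB_k\Gamma_{jk}^r\phi^{(r)}(z_k)\Big\|=o(1).\tag{14}$$
For $m<L$, this follows from (13) with $l=m$. Every term other than the main one has mean squared Frobenius norm $o(N)$.

For $m=L$, unrolling (13) gives $\nabla^rg_\theta[u_j^{\otimes r}]=\sum_l(Y_l^{(r)}b_l)_j$. Since $r\ge3$, every term other than the main one is bounded entrywise by $C|A_{jk}A'_{jk}|$, where $\mathbb E\|A\|_F^2=o(N)$ and $\|A'\|_{op}\le C$. By Cauchy–Schwarz,
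$$\sum_{j,k}|A_{jk}A'_{jk}b_{l,k}|\le C\|A\|_F\|b_l\| .$$
The right side has mean $o(\sqrt N)$. Since $F=\sqrt Ng_\theta$, this proves (14).

For $r\ge3$ we also have $\sum_k|\Gamma_{jk}^r-c_{jk}^r|\le C\max_k|\Gamma_{jk}-c_{jk}|$. By Lemma 8, we may therefore replace $\Gamma_{jk}$ by $c_{jk}$ in (14). For the true network, (R2) lets us replace $\Gamma^*=UJ_m^{*\top}$ by $I$.

The tensors $u_j^{\otimes r}$ have Gram matrix $(UU^\top)^{\odot r}$, which has bounded norm. By (8) and (9),
$$\frac1N\sum_j\mathbb E\|\nabla^r(F-F^*)[u_j^{\otimes r}]\|^2\le\frac CN\|\nabla^r(F-F^*)\|_{L^2}^2\le Ce^{2\kappa}.$$
Since $\mathcal E_j^R$ is bounded, the $L^1$ errors in (14) contribute only $o(1)$ to its mean square. This proves (12).

**Step (ii). Matching the units.** Fix a small $\eta>0$. Apply Lemma 6 with $c_k=c_{jk}$ and $\beta_k=\langle B_k,B_j^*\rangle/\|B_j^*\|^2$.

Given $\eta'$, take $R$ from that lemma, and suppose $\mathbb E(\mathcal E_j^R)^2$ is below a small enough constant. Then, with probability at least $1/2$, some $k$ with $|c_{jk}|\ge1/2$ has $\min_\pm|z_k\pm z_j^*|\le\eta'$. There are boundedly many such indices $k$, and they do not depend on $x$. So one index and one sign work with probability at least some $\pi_0>0$, independent of $\eta'$.

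Choose $\eta'$ from Lemma 4. Then $\|z_k\pm z_j^*\|_{L^2}\le\eta$. By (12), such a partner $k$ exists for all but $C_\eta Ne^{2\kappa}+o(N)$ indices $j$.

By (R2), all but $o(N)$ rows of $\mathbb E\Gamma^*$ are entrywise within $1/4$ of the corresponding rows of $I$. Two indices $j\ne j'$ with this property cannot share a partner. Otherwise $\|z_j^*\pm z_{j'}^*\|_{L^2}\le2\eta$, and (9) would give
$$\tfrac12\le|\mathbb E\Gamma^*_{jj}\pm\mathbb E\Gamma^*_{jj'}|\le C\|\nabla(z_j^*\pm z_{j'}^*)\|_{L^2}\le C\eta^{3/4}.$$

Extend this matching to a signed permutation of layer $m$. This changes neither $F$ nor $\mathcal E_j^R$. With $t_j=\|z_j-z_j^*\|_{L^2}$, we then have
$$\#\{j:t_j>\eta\}\le C_\eta Ne^{2\kappa}+o(N).\tag{15}$$

**Step (iii). The rate.** By (9), column $k$ of $\mathbb E\Gamma-\mathbb E\Gamma^*$ has norm at most $Ct_k^{3/4}$. Hence
$$\|\mathbb E\Gamma-I\|_4^4\le C\sum_kt_k^3+o(N).\tag{16}$$
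Define
$$\mathcal D_j=\sum_{r=3}^{R_0}\|B_jc_{jj}^r\phi^{(r)}(z_j)-B_j^*\phi^{(r)}(z_j^*)\| .$$
Then $\mathcal D_j\le\mathcal E_j^{R_0}+C\sum_{k\ne j}|c_{jk}|^3$. By Cauchy–Schwarz,
$$\mathcal D_j^2\le2(\mathcal E_j^{R_0})^2+C\sum_{k\ne j}c_{jk}^4 .$$

Suppose $c_{jj}\ge1/2$. Apply Lemma 7 with $\beta=\langle B_j,w\rangle$, for all bounded $w$ with $\langle B_j^*,w\rangle=1$. We obtain
$$|z_j-z_j^*|+\|B_j-B_j^*\|\le C(1+|z_j-z_j^*|)\,e^{C|z_j^*|}\,\mathcal D_j .$$
Let $s_j\ge t_j$ be the $L^2$ norm of the left side. The prefactor on the right has bounded moments of every order, and $\mathcal D_j$ is bounded. Hölder's inequality therefore gives $s_j^{2/\kappa}\le C\,\mathbb E\mathcal D_j^2$. If instead $c_{jj}<1/2$, then trivially $s_j^{2/\kappa}\le C(c_{jj}-1)^4$.

Summing over $j$ and using (12) and (16), we get
$$\sum_js_j^{2/\kappa}\le C_1Ne^{2\kappa}+C_1\sum_jt_j^3+o(N),$$
where $C_1$ does not depend on $\eta$. Moreover,
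$$t_j^3\le\eta^{3-2/\kappa}s_j^{2/\kappa}+C\,\mathbf 1\{t_j>\eta\}.$$
Choose $\eta$ so that $C_1\eta^{3-2/\kappa}\le1/2$, and absorb the first term into the left side. By (15),
$$\frac1N\sum_js_j^{2/\kappa}\le Ce^{2\kappa}+o(1).$$
Jensen's inequality gives (11).

### C.4. Combine the Results

For $m=L$, we have $e=\|g_\theta-g_{\theta^*}\|_{L^2}$. The bound (11) controls $a-a^*$ and $z_L-z_L^*$, and the latter is the error $e$ for layer $L-1$. Relabeling layer $m$ leaves $z_{m+1}$ unchanged. We can therefore continue down to $m=1$, controlling $W_{m+1}-W_{m+1}^*$ at each step.

Finally, $\|z_1-z_1^*\|_{L^2}=\|W_1-W_1^*\|_F$. The resulting exponent is $\kappa^{2L}$, which is arbitrarily close to one.

If $\|\theta-\theta^*\|_\diamond$ is small enough, Lemma 3 gives $t_j\le\eta$ for all $j$. Step (ii) is then unnecessary, and no relabeling occurs. ∎

## Appendix D. Proof for Deep Networks

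### D.1. Proof of Theorem 3

We verify Assumptions 1–3 for a regular sequence, with $\nu=0.1$. Assumption 1 follows from Lemma 3, (R1) and (R3).

**Step (i). Assumption 2.** The input Hessian is
$$\nabla^2g_\theta=\sum_lJ_l^\top\operatorname{diag}\big(b_l\odot\phi''(z_l)\big)J_l .$$
Hence $\mathbb E\|\nabla^2g_\theta\|_{op}^4\le C\mathcal S(\theta)\le C\chi_N$ on $\Theta$.

We use Chatterjee's second-order Poincaré inequality [7]. For a centered smooth $f(x)$ of variance $v$, it bounds the total variation distance to $N(0,v)$ by
$$2\sqrt5\,v^{-1}\big(\mathbb E\|\nabla f\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2f\|_{op}^4\big)^{1/4}.$$
Apply it to fixed linear combinations of elements of $\mathcal F$. These are odd and have bounded gradients. Combinations whose variance tends to zero converge trivially. The Cramér–Wold device, along subsequences on which the covariances converge, gives Assumption 2.

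**Step (ii). Assumption 3(i).** Let $\|g_\theta-g_{\theta^*}\|_{L^2}\le\rho$, with $\rho$ small and fixed. By Proposition 2, for large $N$ we may relabel so that $d(\theta,\theta^*)\le\rho^{0.9}$.

Put $s=\rho^{0.8}$. Each $W_l-W_l^*$ has at most $\rho^{0.2}N$ singular values above $s$. The bounded matrices of rank at most $k$ have an $s$-net in operator norm of size $(C/s)^{CkN}$. Hence $\theta$ is within $2s$, in $\|\cdot\|_\diamond$, of one of
$$\exp\big(C\rho^{0.2}N^2\log(1/\rho)\big)\le e^{\delta n}$$
fixed points $\theta_0$.

By Lemma 3, $g_\theta-g_{\theta^*}$ is within $Cs^{3/2}\le\rho^{1.1}$ of the span of $g_{\theta_0}-g_{\theta^*}$ and the $p$ parameter derivatives at $\theta_0$.

**Step (iii). The bulk of the Fisher information.** Let $\mathcal J\Delta=\partial_\theta g_{\theta^*}[\Delta]$. We view $\mathcal J$ as a map from the hidden weights, with the Frobenius norm, to $L^2$. If $\Delta$ is centered Gaussian with covariance at most $(s^2/N)I$, then $\|\Delta\|_\diamond\le Cs$ w.h.p., by Anderson's inequality.

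Let $\delta\le1/2$. We claim that, for some $\lambda=\lambda(\delta)>0$ and all large $N$, at most $\delta p/2$ singular values of $\mathcal J$ are below $\lambda/\sqrt N$.

Suppose not. Put $s=\lambda^2$, and draw $\Delta$ isotropically, with variance $s^2/N$, from the span of those singular directions. W.h.p.
$$\|\Delta\|_\diamond\le Cs,\qquad d(\theta^*+\Delta,\theta^*)\ge c\sqrt\delta\,s,\qquad\|\mathcal J\Delta\|_{L^2}\le Cs^{3/2}.$$
Lemma 3 and the last statement of Proposition 2, with $\kappa=0.9$, give $c\sqrt\delta\,s\le Cs^{1.35}+o(1)$. This is false for small $\lambda$, which proves the claim.

Let $T$ be the image under $\mathcal J$ of the remaining singular directions. Then $\dim T\ge(1-\delta)p$ for large $N$. Take a standard Gaussian $\zeta$ in $T$, and put
$$u=\frac{\zeta}{\|\zeta\|_{L^2}},\qquad\Delta=\frac{\rho\,\mathcal J^{-1}\zeta}{\sqrt{\dim T}},$$
where $\mathcal J$ is inverted on those directions. The covariance of $\Delta$ is at most $(s^2/N)I$, where now $s=C\rho/\lambda$. By Lemma 3, w.h.p.
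$$\|g_{\theta^*+\Delta}-g_{\theta^*}-\rho u\|_{L^2}\le Cs^{3/2}.\tag{17}$$

**Step (iv). Assumption 3(ii).** For small $\rho$, the point $\theta^*+\Delta$ lies in $\Theta_0$, but it may violate the bound on $\mathcal S$. We move it into $\Theta$ by rank-one corrections of size $O(s^{3/2})$.

Write $\bar b_l=\mathbb Eb_l$ and $\bar v_l=\mathbb Ev_l$, and put $\Xi_l(\theta)=\max_{m\ge l}\|\bar b_m\|_4$. For the word $b_m$, the factors $Q_i$ in Lemma 2(b) are the vectors $b_{m'}$ with $m'>m$. Downward induction therefore gives
$$\mathbb E\|b_m\|_4^4\le C\,\Xi_l^4\qquad(m\ge l).\tag{18}$$

Define the targets $t_l=\bar b_l(\theta^*)+\partial_\theta\bar b_l(\theta^*)[\Delta]$. By Lemma 3, each coordinate of the second term is Gaussian with variance $O(s^2/N)$. With (R3), this shows that $t_*=\max_l\|t_l\|_4$ satisfies $t_*^4=o_{\mathbb P}(\chi_N)$.

We proceed through $l=L-1,\dots,1$. Suppose the current $\theta$ is within $Cs^{3/2}$ of $\theta^*+\Delta$ and satisfies $\Xi_{l+1}\le Ct_*$. This holds at the start, because $b_L=a^*=t_L$.

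By Lemma 3 and (R3), the vector $w=t_l-\bar b_l$ has norm $O(s^{3/2})$, and $\|\bar v_{l+1}\|\ge c/2$. Make the update
$$W_{l+1}\ \longleftarrow\ W_{l+1}+\frac{\bar v_{l+1}w^\top}{\|\bar v_{l+1}\|^2}.$$

Each $z_m$ with $m>l$ moves by at most $C|w^\top h_l|$ in Euclidean norm, and this quantity is bounded in $L^4$. Since $v_m=D_mb_m$ and $b_m=W_{m+1}^\top v_{m+1}$, the vectors $b_m$ and $v_m$ with $m>l$ move by at most
$$C|w^\top h_l|\sum_{m'>l}\|b_{m'}\|_\infty .$$
By (18), their means move by at most $Ct_*$.

Since $\bar b_l=W_{l+1}^\top\bar v_{l+1}$, the new $\bar b_l$ is within $Ct_*$ of $t_l$. Hence $\Xi_l\le Ct_*$ after the update, and the induction continues.

By (18), the final parameter has $\mathcal S\le Ct_*^4\le\chi_N$ w.h.p. It therefore lies in $\Theta$. By Lemma 3, it still satisfies (17), with a larger constant. For $\rho\le\rho_0(\delta)$ we have $Cs^{3/2}\le\rho^{1.1}$. This proves Assumption 3(ii).

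Theorem 2 now applies. Its constants are the same for all regular sequences, so Lemma 5 gives the conclusion for random $\theta^*$. The squared error has a bounded second moment, which gives the statement in expectation. Proposition 2 gives the bound on the weights. ∎

### D.2. Proof of Theorem 4

We adapt the argument that Wu and Verdú [24] used for noise sensitivity in compressed sensing. Suppose the left side of Theorem 4 is smaller than some $A<\infty$. We show that $\gamma\le A/(1+A)$, which implies both cases.

Let $I(\sigma)$ be the mutual information between $\theta^*$ and $n+1$ samples. Let $\mathrm{mmse}_i$ be the minimum mean squared error for $g_{\theta^*}(x_i)$ given these samples. The I-MMSE identity [14], applied conditionally on the inputs, states that
$$-\frac{dI}{d\log\sigma}=\sum_i\frac{\mathrm{mmse}_i}{\sigma^2}.$$

Let $\hat g^{(-i)}$ be the estimator computed without sample $i$. Estimate $g_{\theta^*}(x_i)$ by $(\hat g^{(-i)}(x_i)+Ay_i)/(1+A)$. For every small $\sigma$ and large $N$, this shows that $\mathrm{mmse}_i\le\sigma^2A/(1+A)$.

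We always have $\mathrm{mmse}_i\le\sigma^2$. Also, $I(\sigma_0)=O(n)$ for fixed $\sigma_0$. Integrating and using the reverse Fatou lemma gives
$$\limsup_N\frac{I(\sigma)}n\le\frac A{1+A}\log\frac1\sigma+C.\tag{19}$$

For the opposite bound, fix $\epsilon>0$ and $\kappa<1$. Let $\theta\in\Theta_0$ minimize $\|g_\theta-\hat g\|_{L^2}$. By Markov's inequality and Proposition 2,
$$\min_\pi d(\pi\theta,\theta^*)\le C_{\epsilon,\kappa}\sigma^\kappa$$
with probability at least $1-\epsilon-o(1)$.

For each fixed $\theta$, this event has probability at most $e^{O(N\log N)}(C'_{\epsilon,\kappa}\sigma^\kappa)^{p-N_L}$ under the Gaussian law of the true weights. The data processing inequality for its indicator gives
$$\liminf_N\frac{I(\sigma)}n\ge(1-\epsilon)\kappa\gamma\log\frac1\sigma-C''_{\epsilon,\kappa}.$$
Compare this with (19). Let $\sigma\to0$, and then $\epsilon\to0$ and $\kappa\to1$. We obtain $\gamma\le A/(1+A)$. ∎
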